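# Rolling Surfaces, Map Distortion, and Maximum Stride in Planar Gait Analysis with Two Shape Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric gait analysis estimates displacement by integrating the constraint curvature over the area enclosed by a gait, and reads maximum-displacement gaits from the zero contours of that curvature. We identify the exact geometry behind both approximations for planar systems with two shape variables. Where Lie brackets through third order span all motions and the rotational curvature is nonzero, the system is a uniquely determined curved surface rolling on the plane, and a body frame is a flat map of this surface. The third order error is the strain of that map, and the infimum of its relative size over all frames is an explicit function of the least possible map distortion. Extremal gaits are geodesics, and no set of three height functions displays them all unless the surface has constant curvature. On a compact, negatively curved surface with strictly convex boundary, the greatest stride in a nontrivial homotopy class equals the length of the shortest loop, among gaits whose contact track varies in heading by less than a right angle. We also give a necessary and sufficient curvature test for a simple gait to be a quadratic local maximum of the true stride, assuming only that the rotational curvature does not vanish identically on it. The Purcell swimmer and the kinematic snake serve as examples.

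## I. Introduction

A swimmer or a snake that returns to its starting shape does not usually return to its starting place. For kinematic systems, the geometric mechanics community predicts this net motion from the *motility map* $\mathbf A$, which sends shape velocity to body velocity. The displacement $g_\phi$ over a gait $\phi$ is estimated by the corrected body velocity integral (cBVI) [2]–[4],

$$
g_\phi\approx\exp\iint_\phi D\mathbf A,\qquad D\mathbf A=d\mathbf A+[\mathbf A_1,\mathbf A_2]. \tag{1}
$$

The components of the *constraint curvature* $D\mathbf A$ are plotted as height functions over the shape space, and their zero contours are taken to be the maximum-displacement gaits. Current gait optimizers continue to build on this picture [5]–[7].

Estimate (1) is not exact, and its quality depends on the body frame. Bass, Ramasamy, and Hatton [1] found that its leading error is a third order term of the form $[\mathbf A,D\mathbf A]$. They showed that gait diameter, starting phase, and minimum perturbation coordinates can be used to manage this term. Their analysis leaves two questions. How far can any choice of frame reduce the term? And what replaces the zero contours once all noncommutative effects are included?

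We address both questions for planar systems with two shape variables. Let $f$ be the rotational part of $D\mathbf A$, and let $\Delta$ be the determinant of the second and third order Lie brackets. Call the system *regular* where $f$ and $\Delta$ are both nonzero. The results are as follows.

1. A regular system is exactly a surface of Gaussian curvature
$$K=-f^4/\Delta \tag{2}$$
rolling on the plane. This holds for gaits of every size (Theorem 1).

2. For a regular system, the third order term is the strain of a flat map of this surface. Over all frames,
$$\inf\,(\text{relative third order error})=\frac{\Lambda-1}{\Lambda+1}>0, \tag{3}$$
where $\Lambda$ is the least distortion of such a map (Theorem 2).

3. Where $\Delta\ne0$, extremal paths obey a frame-independent second order equation. Where also $f\neq0$, it is the geodesic equation. Height functions can display all these paths only if $K$ is constant (Theorem 3).

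4. On a compact regular region with $K<0$ and strictly convex boundary, maximum stride equals minimum length in each nontrivial homotopy class. The maximum is over gaits whose contact track varies in heading by less than $\pi/2$ (Theorem 4).

5. A simple gait with nonzero stride, on which $f\not\equiv0$, is a quadratic local maximum of stride exactly when some frame shows it as a sufficiently steep zero contour (Theorem 5).

The usual forward gaits of symmetric swimmers cross the curve $f=0$. Theorem 4 does not apply to them, but Theorem 5 does, as does Theorem 3 wherever $\Delta\neq0$.

Several ingredients are classical. Rolling is the development of Cartan geometry [9], and the singular curves of rolling surfaces are known to be geodesics [10], [11]. The step taken here is the converse: the constraint curvature singles out the one body point that turns a locomotor into a rolling surface. To our knowledge, this reduction and its consequences for (1) are new. The distortion problem is Milnor's [12], and the lifting argument we use for it goes back to John [13]. Maximum-displacement gaits of particular swimmers have been computed from the maximum principle and compared with curvature plots in [8]. The metric below involves no cost function, and differs from the effort metric of kinematic cartography [16].

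In §II we fix the model and the third order term. In §III we construct the rolling surface. We treat the error in §IV and optimal gaits in §V. Examples follow in §VI, and closing remarks in §VII.

## II. Model Background

### A. Model

The shape space is a connected planar region $\Omega$ with coordinates $r=(r_1,r_2)$. All data are smooth. We identify the ground with $\mathbb C$, so that a position $g=(\theta,z)\in SE(2)$ places the body point $\zeta$ at $z+e^{i\theta}\zeta$. Superscripts $x,y$ denote real and imaginary parts.

The motility map $\mathbf A=(a,b)$ consists of a real and a complex one-form, and

$$
\dot\theta=a(\dot r),\qquad \dot z=e^{i\theta}b(\dot r). \tag{4}
$$

The Lie bracket is $[(a,b),(f,h)]=(0,\,i(ah-fb))$. We write $D\mathbf A=F\,dr_1\wedge dr_2$ with $F=(f,h)$, so that

$$
f\,dr_1\wedge dr_2=da,\qquad h\,dr_1\wedge dr_2=db+ia\wedge b. \tag{5}
$$

A change of body frame is a map $B=(\chi,p):\Omega\to SE(2)$, which replaces $g$ by $gB(r)$. It acts by

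$$
\begin{aligned}
a&\mapsto a+d\chi, & b&\mapsto e^{-i\chi}(b+dp+iap),\\
f&\mapsto f, & h&\mapsto e^{-i\chi}(h+ifp).
\end{aligned}\tag{6}
$$

The third order brackets are the covariant derivatives $\nabla_jF=\partial_jF+[\mathbf A_j,F]$. Along any motion, $\frac{d}{dt}\mathrm{Ad}_gF=\mathrm{Ad}_g\nabla_{\dot r}F$. With components ordered $(x,y,\theta)$, put

$$
\Delta=\det(F,\nabla_1F,\nabla_2F). \tag{7}
$$

A frame change multiplies all three columns by $\mathrm{Ad}_B^{-1}$, which has determinant one. Thus $\Delta$ is independent of the frame.

The system is *nondegenerate* if $\Delta\neq0$ on $\Omega$. The last row of (7) is $(f,\partial_1f,\partial_2f)$, so the set $f=0$ is then a union of smooth curves. We call this set the *horizon*. A nondegenerate system is *regular* if its horizon is empty.

### B. Gaits

A gait is a closed path in $\Omega$. Changing the frame or the starting phase conjugates its displacement. We call the gait *straight* if its displacement is a translation. The length of that translation is the *stride*, which depends on neither frame nor phase.

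### C. The Third Order Term

Fix a counterclockwise simple loop starting at $r_0$, and scale it about $r_0$ by a factor $\ell$. Let $S$ be the enclosed area, and let $m$ be the vector from $r_0$ to the centroid of that area.

**Lemma 1.** *As $\ell\to0$,*

$$
\log g_\phi=\iint_\phi D\mathbf A+S\,[\mathbf A(m),F]\big|_{r_0}+O(\ell^4). \tag{8}
$$

*Proof.* Let $P(r)$ be the displacement along the segment from $r_0$ to $r$, and change frame by $B=P^{-1}$. This leaves $g_\phi$ unchanged. The new motility map $\tilde{\mathbf A}$ vanishes at $r_0$, so it is $O(\ell)$ on and inside the gait. Hence

$$
\log g_\phi=\oint\tilde{\mathbf A}+O(\ell^4)=\iint D\tilde{\mathbf A}+O(\ell^4).
$$

Finally, $\tilde F=\mathrm{Ad}_PF=F(r)+[\mathbf A(r-r_0),F]|_{r_0}+O(\ell^2)$. ∎

This is the term found in [1]. For a circle of diameter $\ell$ we have $|m|=\ell/2$, where the four-segment discretization of [1] gives about $0.56\,\ell$.

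## III. The Rolling Surface

Where $f\ne0$, the motion $F(r)$ is a rotation about the body point

$$
c=ih/f. \tag{9}
$$

We call $c$ the *pivot*, since a very small gait at shape $r$ turns the body about it. Its world position $w=z+e^{i\theta}c$ does not depend on the frame, and

$$
\dot w=e^{i\theta}\omega(\dot r),\qquad \omega=dc+iac+b. \tag{10}
$$

A frame change therefore acts by

$$
c\mapsto e^{-i\chi}(c-p),\qquad \omega\mapsto e^{-i\chi}\omega. \tag{11}
$$

We measure a shape path by the distance its pivot travels over the ground. This gives the *rolling metric* $|\omega|^2$, oriented by $\omega^x\wedge\omega^y$. Both are independent of the frame.

**Theorem 1.**

*(a) For a regular system, $|\omega|^2$ is a Riemannian metric with Gaussian curvature $K=-f^4/\Delta$. Along every shape path, the system moves as this surface rolls on the plane without slipping or twisting. The contact point is $r(t)$ on the surface and $w(t)$ on the ground, and $e^{i\theta}\omega$ identifies the tangent plane with the ground.*

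*(b) Every oriented metric on $\Omega$ with nowhere vanishing curvature arises from a regular system.*

*(c) Two nondegenerate systems on $\Omega$ differ by a change of frame if and only if they have the same horizon and the same oriented metric off it.*

*Proof.* (a) Substituting $h=-ifc$ into the bracket gives

$$
[\mathbf A,F]=\bigl(0,\ if\,(dc-\omega)\bigr), \tag{12}
$$

and hence $\nabla F=(df/f)F+(0,-if\omega)$. Inserting this into (7) yields

$$
\omega^x\wedge\omega^y=(\Delta/f^3)\,dr_1\wedge dr_2. \tag{13}
$$

So $\omega$ is an orthonormal coframe of a Riemannian metric. By (5) and (10),

$$
d\omega+ia\wedge\omega=(h+ifc)\,dr_1\wedge dr_2=0. \tag{14}
$$

This is Cartan's first structure equation with zero torsion, so $a$ is the Levi-Civita connection form. The second structure equation, $da=-K\,\omega^x\wedge\omega^y$, combines with (13) to give (2).

A vector field $V$ along a path is parallel exactly when $\frac d{dt}\omega(V)+ia(\dot r)\omega(V)=0$. This says that $e^{i\theta}\omega(V)$ is constant, which is the no-twist condition. Equation (10) is the no-slip condition.

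(b) Take an oriented orthonormal coframe $\omega$ and its Levi-Civita form $a$. The system $(a,\omega)$ has $h=0$ and $f\neq0$. Its pivot is the origin, and (10) returns $\omega$.

(c) Necessity follows from (6) and (11). For sufficiency, work first off the horizon. Move both origins to the pivot, so that $b=\omega$, and rotate one frame until the coframes agree. The forms $a$ then agree by uniqueness of the Levi-Civita connection.

For the resulting frame change $B$, the map $\mathrm{Ad}_B^{-1}$ sends the basis $(F,\nabla_1F,\nabla_2F)$ of one system to that of the other. It therefore extends smoothly across the horizon. Since $\mathrm{Ad}$ embeds $SE(2)$ as a closed subgroup of $GL(3)$, so does $B$. ∎

## IV. Third Order Error as Map Distortion

### A. Frames as Maps

In a given frame, the pivot is a map $c:\Omega\to\mathbb C$ from the rolling surface to the plane. By (11), a frame change can produce any smooth map $c$ and, independently, any oriented orthonormal coframe $\omega$. Equation (12) shows that the third order term is the mismatch between the two.

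This mismatch has a direct meaning. Take a small gait with net rotation $\Theta=\iint f$, and follow the body point $c(r_0)$. Since $h=-ifc$, the cBVI predicts that this point moves by $-i\Theta\,dc(m)+O(\ell^4)$. By (8) and (12), it actually moves by $-i\Theta\,\omega(m)+O(\ell^4)$. We therefore define the *relative third order error* of the frame as

$$
\varepsilon=\sup_{r\in\Omega,\ m\ne0}\frac{|dc(m)-\omega(m)|}{|\omega(m)|}. \tag{15}
$$

The supremum covers all gait locations and starting phases, and the denominator is the same in every frame.

### B. The Least Error

The *scales* of an immersion $c:\Omega\to\mathbb C$ are the ratios $|dc(m)|/|\omega(m)|$. Its *distortion* is the supremum of its scales divided by their infimum. Let $\Lambda$ be the infimum of the distortion over all immersions.

**Theorem 2.** *For a regular system,*

$$
\inf_{\mathrm{frames}}\varepsilon=\frac{\Lambda-1}{\Lambda+1},
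$$

*read as $1$ if $\Lambda=\infty$. Suppose that a closed metric ball of radius $2R$ is a compact subset of the interior of $\Omega$, and that the concentric ball of radius $R$ has area $\sigma\pi R^2$. Then*

$$
\Lambda\ge\min\bigl\{2,\ \max(\sigma,1/\sigma)^{1/2}\bigr\}. \tag{16}
$$

*In particular, the infimum of $\varepsilon$ is positive.*

*Proof.* If $\varepsilon<1$, then $c$ is an immersion with scales in $[1-\varepsilon,1+\varepsilon]$. Thus $\Lambda\le(1+\varepsilon)/(1-\varepsilon)$, which gives one inequality.

Conversely, take an immersion $c$ of finite distortion $\lambda$. Reflect it if necessary so that it preserves orientation. Rescale it so that its scales lie within $(\lambda-1)/(\lambda+1)$ of $1$. By the polar decomposition, which is smooth on invertible matrices, we can rotate the coframe so that $dc\circ\omega^{-1}$ is symmetric and positive definite. The eigenvalues of this matrix are scales of $c$, so the corresponding frame has $\varepsilon\le(\lambda-1)/(\lambda+1)$. A constant map $c$ gives $\varepsilon=1$, which covers the case $\Lambda=\infty$.

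For (16), take an immersion with scales in $[1,\lambda]$, where $\lambda\le2$. Let $r_0$ be the center of the balls, and let $E_t$ be the open Euclidean disc of radius $t$ about $c(r_0)$. Lifting a path through $c$ does not increase its length. Every radius of $E_{2R}$ therefore lifts from $r_0$, and these lifts define an inverse branch $j:E_{2R}\to\Omega$ with Jacobian in $[\lambda^{-2},1]$.

The metric ball of radius $R$ contains $j(E_R)$. It is contained in $j(E_{\lambda R})$, because a path from $r_0$ of length less than $R$ maps into $E_{\lambda R}$ and is the lift of its image. Comparing areas gives $\lambda^{-2}\le\sigma\le\lambda^2$, and (16) follows.

Finally, $\sigma=1-KR^2/12+o(R^2)$ and $K\neq0$, so $\Lambda>1$. ∎

The obstruction is thus the one that prevents a perfect map of the Earth. It is also the only local obstruction at typical shapes.

**Corollary 1.** *If $\Delta(r)\neq0$, no frame makes $[\mathbf A,F]$ vanish on a neighborhood of $r$. If $\Delta\equiv0$, every point of an open dense subset of $\Omega$ has a neighborhood with such a frame.*

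*Proof.* In the first case every neighborhood of $r$ contains a regular region, and Theorem 2 applies.

In the second case, near each point of an open dense set, either $f\equiv0$, or $f\neq0$ and $\omega$ has constant rank. By (13), that rank is at most one.

If $f\equiv0$, choose $\chi$ so that $a=0$, which makes the bracket vanish. Otherwise, rotate the frame so that $\omega$ is real. The real part of (14) then gives $d\omega=0$. Choose the origin so that $dc=\omega$, and use (12). ∎

### C. Minimum Perturbation Coordinates

Minimum perturbation coordinates choose the orientation of the frame to minimize $\iint|a|^2$ [2]. They need not come close to minimizing the third order term.

**Proposition 1.** *Let $r=0$ lie on the horizon of a nondegenerate system. For a frame on the disc $|r|\le R$, let $\mathcal E$ be the supremum of the Euclidean norm of $[\mathbf A,F]$. As $R\to0$, some frame has $\mathcal E=O(R^3)$. Minimum perturbation coordinates on the disc have*

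$$
\mathcal E\ge\tfrac18|df(0)|\,|h(0)|\,R^2-O(R^3),
$$

*and the coefficient of $R^2$ is nonzero.*

*Proof.* Nondegeneracy gives $h(0)\ne0$ and $df(0)\neq0$. Rotate the shape coordinates so that $f=\gamma r_2+O(|r|^2)$.

By transport along $r_1=0$ and then along the lines of constant $r_2$, choose a frame with $\mathbf A_1=0$ everywhere and $\mathbf A_2=0$ on $r_1=0$. In this frame,

$$
[\mathbf A_2,F](r)=\int_0^{r_1}[F(t,r_2),F(r_1,r_2)]\,dt.
$$

Since $f(0)=\partial_1f(0)=0$, we have $[F,\partial_1F](0)=0$. The integrand is therefore $O(R^2)$, and $\mathcal E=O(R^3)$.

The minimizer of $\iint|a|^2$ is $a=-\partial_2\eta\,dr_1+\partial_1\eta\,dr_2$, where $\eta$ has Laplacian $f$ and vanishes on the boundary. The linear part of $f$ contributes $\gamma r_2(|r|^2-R^2)/8$ to $\eta$. The remainder contributes $O(R^3)$ to $d\eta(0)$. Hence $|a(0)|=|\gamma|R^2/8+O(R^3)$. At $r=0$ the bracket has norm $|a||h|$, and $|h(0)|$ is frame-independent by (6). ∎

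This comparison concerns the third order term alone. For gaits as large as the disc, fourth order terms can be just as large.

## V. Maximum-Displacement Gaits

### A. Extremal Paths

Vary a shape path with its ends fixed. Differentiating (4) and integrating by parts gives

$$
\delta g(T)\,g(T)^{-1}=\int_0^T \mathrm{Ad}_{g}F\ \det(\delta r,\dot r)\,dt. \tag{17}
$$

A smooth path with $\dot r\neq0$ is *extremal* if these variations fail to fill $\mathfrak{se}(2)$. Equivalently, some fixed covector $\mu\ne0$ satisfies

$$
\langle\mu,\mathrm{Ad}_{g(t)}F(r(t))\rangle=0\quad\text{for all }t. \tag{18}
$$

This is the Lagrange condition for optimizing one component of displacement with the others fixed or free. The zero-contour rule results from dropping $\mathrm{Ad}_g$.

An *exact height function* is a smooth map $H:\Omega\to\mathbb R^3$ with two properties: every extremal path lies in a contour $\langle\mu,H\rangle=0$ with $\mu\neq0$, and no such contour contains an open set. We do not require $H$ to be the constraint curvature in any frame.

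We use Beltrami's theorem [14]: a Riemannian surface has local charts taking all geodesics into straight lines if and only if its curvature is locally constant.

**Theorem 3.** *Let the system be nondegenerate.*

*(a) A path is extremal if and only if*

$$
\det\bigl(F,\ \nabla_{\dot r}F,\ \nabla_{\dot r}\nabla_{\dot r}F\bigr)=0. \tag{19}
$$

*Exactly one extremal, up to parameterization, passes through each interior shape in each direction. Off the horizon, the extremals are the geodesics of the rolling metric. A closed geodesic is a straight gait whose stride equals its length.*

*(b) If an exact height function exists, then the horizon is empty and $K$ is constant. Conversely, if $K$ is constant, then near each shape there is a frame in which $F$ is an exact height function.*

*Proof.* (a) Put $\Phi(t)=\mathrm{Ad}_gF$. Nondegeneracy makes $\Phi$ and $\dot\Phi$ independent. So $\Phi$ stays in a fixed plane through the origin exactly when $\det(\Phi,\dot\Phi,\ddot\Phi)=0$, which is (19). The acceleration enters (19) only through $\Delta\det(\dot r,\ddot r)$. The equation thus prescribes the Euclidean curvature of the path as a smooth function of position and direction.

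Off the horizon, $\Phi=f\cdot(1,-iw)$. Condition (18) then says that $w$ stays on a line. By Theorem 1, this happens exactly along geodesics. On a closed unit speed geodesic, $\dot w=e^{i\theta}\omega(\dot r)$ is constant and $\omega(\dot r)$ is periodic. So $e^{i\theta}$ is periodic, and the stride is the length.

(b) On an open dense set, $f\ne0$, $H\ne0$, and the induced map $[H]$ into $\mathbb{RP}^2$ has locally constant rank. If that rank were zero, a contour would contain an open set. If it were one, a short geodesic transverse to the fibers of $[H]$ would lie in a contour. That contour would contain the fibers met by the geodesic, and hence an open set.

The rank is therefore two, and $[H]$ gives charts taking geodesics into lines. By Beltrami's theorem, $d(f^4/\Delta)=0$ on a dense set, and hence on $\Omega$. This constant is nonzero, so $f$ never vanishes.

Conversely, take a Beltrami chart as the map $c$, using (11). The contours of $F=f\cdot(1,-ic)$ are the preimages of lines, which are the geodesics. ∎

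### B. Maximum Stride Equals Minimum Length

Theorem 3 locates critical gaits. Negative curvature gives a global conclusion. Some restriction on the competing gaits is needed, because $\Delta\neq0$ allows any displacement to be generated by inserting enough small loops.

Call a $C^1$ gait with $\dot r\ne0$ *steady* if, when it is repeated indefinitely, the heading $\psi=\arg\dot w$ of its pivot stays in an interval of length less than $\pi/2$. The heading changes by the same amount in every cycle, so this amount is zero and a steady gait is straight.

**Theorem 4.** *Let the system be regular on a compact region $\Omega$, with $K<0$ and with boundary strictly convex in the rolling metric. In every nontrivial free homotopy class,*

$$
\max_{\text{steady gaits}}\ \text{stride}\ =\ \min_{\text{loops}}\ \text{length}. \tag{20}
$$

*Both extremes are attained only by the closed geodesic in that class.*

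*Proof.* We use the following standard consequences of negative curvature and convexity [17, Chs. II.2, II.4, II.6]. The class contains a unique shortest loop, which is a closed geodesic, of length $L$ say. Nearest-point projection onto a lift of this geodesic gives Fermi coordinates $(s,u)$ on the whole universal cover. The corresponding deck transformation is $s\mapsto s+L$, and the metric is $J^2ds^2+du^2$, where

$$
J(s,0)=1,\qquad J_u(s,0)=0,\qquad J_{uu}=-KJ>0.
$$

It follows that $J_u$ has the sign of $u$, and that $J-uJ_u\le1$ with equality only at $u=0$.

On the cover, choose the frame with $\omega=J\,ds+i\,du$ and $c=iu$. It is invariant under the deck transformation. By (14) and (10),

$$
a=-J_u\,ds,\qquad b=(J-uJ_u)\,ds. \tag{21}
$$

Lift a steady gait in the class, parameterize it by length, and write $\omega(\dot r)=e^{i\alpha}$. Then $u$ is periodic, $s$ gains $L$ per cycle, and

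$$
\psi=\theta+\alpha,\quad \dot u=\sin\alpha,\quad J\dot s=\cos\alpha,\quad \dot\theta=-\frac{J_u}{J}\cos\alpha. \tag{22}
$$

*The coordinate $s$ is increasing.* Suppose $\cos\alpha(t_0)=0$. Reversing time and replacing $(s,u)$ by $(-s,-u)$ as needed, assume that $u(t_0)\ge0$ and $\alpha(t_0)=\pi/2$. Since $u$ is periodic, there is a first time $t_2>t_0$ with $\alpha\in\{0,\pi\}$. Let $t_1$ be the last earlier time with $\alpha=\pi/2$.

On $(t_1,t_2)$ we have $u>0$, so $\dot\theta$ has the same constant sign as $\alpha-\pi/2$. Hence $|\psi(t_2)-\psi(t_1)|\ge\pi/2$, contradicting steadiness. Thus $\dot s>0$, and we may take $|\alpha|<\pi/2$. Then $\alpha$ is periodic, and so is $\theta=\psi-\alpha$.

*The angle $\theta$ stays in the range of $\psi$.* At a maximum of $\theta$, (22) gives $u=0$. If $\alpha<0$ there, then $u<0$ and $\dot\theta>0$ immediately afterward, which is impossible. So $\alpha\geq0$ there, and $\max\theta\le\max\psi$. In the same way, $\min\theta\ge\min\psi$.

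*The stride is at most $L$.* The net translation is $\oint e^{i\psi}dt$, so its direction $\varphi$ also lies in the range of $\psi$. Hence $0<\cos(\theta-\varphi)\le1$. By (4) and (21),

$$
\text{stride}=\oint\cos(\theta-\varphi)\,(J-uJ_u)\,ds\le L.
$$

Equality forces $u\equiv0$. The geodesic itself is steady and has stride $L$ by Theorem 3. ∎

In this setting the length of any loop is an upper bound on the stride of every steady gait homotopic to it, and shortening the loop finds the best gait. On a region with two holes, the theorem gives infinitely many optimal gaits that cross themselves. No regular contour of a single function does so.

### C. An Exact Zero-Contour Test

We now drop all assumptions on $\Delta$ and allow $f$ to change sign. Let $\Gamma$ be a smoothly embedded straight gait in the interior of $\Omega$, with stride $L>0$. Choose any coordinates $(u,s)$ on an annulus around it, with $s\in\mathbb R/L\mathbb Z$ increasing along $\Gamma=\{u=0\}$.

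Call $\Gamma$ a *quadratic maximum* if there are $\kappa,\delta>0$ such that every straight $C^1$ gait $u=u(s)$ with $|u|<\delta$ satisfies

$$
\text{stride}\le L-\kappa\oint u^2\,ds.
$$

A frame on the annulus is *aligned* if $\mathbf A(\partial_u)=0$ and if, along $\Gamma$, the frame moves straight ahead at a speed $v(s)>0$ without turning. In such a frame,

$$
\mathbf A=(\xi^\theta,\xi^z)\,ds,\qquad (f,h)=\partial_u(\xi^\theta,\xi^z),\qquad (\xi^\theta,\xi^z)|_\Gamma=(0,v).
$$

An aligned frame with $v=1$ exists. Along $\Gamma$, take a frame that translates through the world at unit speed in the direction of the net displacement. Its position relative to the body is periodic, and it extends to the annulus by transport along the $u$-lines.

The other aligned frames arise from shifts $p=\rho(s)+i\lambda$, with $\rho$ periodic, $1+\rho'>0$, and $\lambda$ constant. By (6), these act by

$$
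v=1+\rho',\qquad h^x\mapsto h^x-\lambda f,\qquad h^y\mapsto h^y+\rho f. \tag{23}
$$

Let $q=-\partial_uh^x$ denote the steepness of the forward curvature across $\Gamma$.

**Theorem 5.** *Suppose that $f$ does not vanish identically on $\Gamma$. Then $\Gamma$ is a quadratic maximum if and only if, in some aligned frame,*

$$
h^x=0\quad\text{and}\quad v\,q>(h^y)^2\qquad\text{at every point of }\Gamma. \tag{24}
$$

The necessity part is a form of the frequency theorem for periodic linear-quadratic problems [15]. We give a direct proof.

*Proof.* Suppose (24) holds. Then

$$
|\xi^z|^2=v^2-\bigl(vq-(h^y)^2\bigr)u^2+O(u^3),
$$

so $|\xi^z|\le v-\kappa u^2$ near $\Gamma$ for some $\kappa>0$. The stride is at most the distance $\oint|\xi^z|\,ds$ traveled by the origin, and $\oint v\,ds=L$. Hence $\Gamma$ is a quadratic maximum.

For the converse, start in an aligned frame with $v=1$. From here on, $f$, $h$, and $q$ are evaluated on $\Gamma$.

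*First variation.* Let $u$ be smooth with $\oint fu\,ds=0$. Since $f\not\equiv0$, the implicit function theorem gives straight gaits $\tau u+O(\tau^2)$. Their forward displacement is $L+\tau\oint h^xu\,ds+O(\tau^2)$, so the integral vanishes. Thus $h^x=\lambda f$ for a constant $\lambda$, and the shift $p=i\lambda$ makes $h^x=0$.

*Second variation.* Let $\vartheta$ be any solution of $\vartheta'=fu$, and start the perturbed gait with orientation $\tau\vartheta(0)$. Expanding $\mathrm{Re}\oint e^{i\theta}\xi^z\,ds$ gives $L-\frac12\tau^2Q+O(\tau^3)$, where

$$
Q(u,\vartheta)=\oint\bigl(\vartheta^2+2h^yu\vartheta+qu^2\bigr)\,ds.
$$

Therefore $Q\ge2\kappa\oint u^2ds$. By density, this holds for all $u\in L^2$ and periodic $\vartheta$ with $\vartheta'=fu$. Since also $Q(0,\vartheta)=L\vartheta^2$, the form $Q$ is positive on every nonzero such pair.

Now take $u$ to be a fixed smooth function times a rapid oscillation, corrected by a small multiple of $f$ so that $\oint fu\,ds=0$. Then $\vartheta$ can be chosen to tend uniformly to zero as the frequency grows. In the limit we obtain $q\ge2\kappa$.

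*Choice of origin.* By (23), it suffices to find a smooth periodic $\rho$ for which

$$
M_\rho=\begin{pmatrix}1+\rho'&h^y+\rho f\\ h^y+\rho f&q\end{pmatrix}
$$

is everywhere positive definite. Suppose there is none. The affine space $\{M_\rho\}$ then misses the open convex cone of continuous positive definite matrix functions. By the Hahn–Banach theorem, there is a nonzero positive semidefinite matrix of measures $\begin{pmatrix}P&V\\V&U\end{pmatrix}$ with

$$
\oint(1+\rho')\,dP+2(h^y+\rho f)\,dV+q\,dU\le0\quad\text{for all }\rho. \tag{25}
$$

The part that is linear in $\rho$ must vanish, so $P'=2fV$ as distributions. Hence $P$ has a bounded density. Semidefiniteness then shows that $V$ has a density too, and that these densities satisfy $V^2\le P\,U_{\rm ac}$, where $U_{\rm ac}$ is the density of the absolutely continuous part of $U$.

Put $\vartheta=\sqrt P$. Put $u=V/\vartheta$ where $P>0$, and $u=0$ elsewhere. Then $V=u\vartheta$ and $u^2\le U_{\rm ac}$. Differentiating $\sqrt{P+\epsilon}$ and letting $\epsilon\downarrow0$ gives $\vartheta'=fu$, by dominated convergence. With $\rho=0$, (25) now reads

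$$
Q(u,\vartheta)+\oint q\,(dU-u^2ds)\le0.
$$

Both terms are nonnegative, so both vanish. This forces $u=\vartheta=0$ and then $U=0$, so the matrix of measures is zero, a contradiction. ∎

Quadratic maxima are therefore true zero contours, but each in a frame of its own. The inequality in (24) is what noncommutativity adds to the usual rule: lateral curvature lets the system gain distance by tacking, and the forward curvature must fall steeply enough to outweigh that gain.

Two consequences follow. First, on a thin enough annulus around such a maximum,

$$
L=\min_{p}\oint\max_u\bigl|\xi^z+p'+i\xi^\theta p\bigr|\,ds, \tag{26}
$$

where $p(s)$ ranges over smooth periodic shifts of the origin. Each integral bounds the distance traveled by the shifted origin along $\Gamma$, and so is at least $L$. The frame in (24) attains $L$. The exact maximum over gaits is thus a convex minimization over frames.

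Second, in a regular region the quadratic maxima are precisely the simple closed geodesics along which $K<0$. Indeed, (24) implies (18), so a quadratic maximum is a geodesic. Along a simple closed geodesic, the aligned frame centered at the pivot has $h=0$, and (7) gives $\Delta=qvf^2$. By (23), $q$ is the same in all aligned frames with $h^x=0$. So (24) can be met exactly when $\Delta>0$, that is, when $K<0$.

## VI. Application to Example Systems

### A. Differential-Drive Car and Rolling Ball

In suitable wheel coordinates, the car has $a=dr_2$ and $b=dr_1$. Thus $f\equiv0$ and $\Delta\equiv0$. The exactness of the cBVI for this system in minimum perturbation coordinates, noted in [1], falls under the degenerate case of Corollary 1.

For a unit ball rolling on the plane, take the shape to be the contact point on the ball, restricted to a cap of angular radius $R<\pi$. Milnor's argument [12] gives $\Lambda=R/\sin R$, as follows.

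If the scales of a map lie in $[1,\lambda]$, lifting radii shows that its image contains a disc of radius $R$. Since the map is open on the interior, the convex hull of the boundary curve contains this disc. The length of that curve is therefore at least $2\pi R$, and it is at most $2\pi\lambda\sin R$. The azimuthal equidistant projection attains the resulting bound. By Theorem 2,

$$
\min_{\rm frames}\varepsilon=\frac{R-\sin R}{R+\sin R}.
$$

### B. Kinematic Snake

Take three links of length $2$, with the frame at the center of the middle link. Let $\beta_\pm$ be the orientations of the outer links relative to it. Writing $(a,b)$ for the body velocity, the tangential and normal velocities of the outer link centers are

$$
T_\pm+iN_\pm=e^{-i\beta_\pm}(b\pm ia)\pm i(a+\dot\beta_\pm). \tag{27}
$$

Wheels at the link centers impose $b^y=N_+=N_-=0$. Put $t_\pm=\tan(\beta_\pm/2)$, $r_1=t_+-t_-$, and $r_2=t_++t_-$. Away from the kinematic singularity $r_2=0$,

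$$
a=\frac{r_1}{2r_2}\,dr_1-\frac12\,dr_2,\qquad b=\frac{dr_1}{r_2}.
$$

Then $f=r_1/(2r_2^2)$ and $c=(2i-r_2)/r_1$, and

$$
\omega=\frac{r_2}{r_1^2}\,dr_1+i\Bigl[\frac{r_2}{2r_1}\,dr_2-\Bigl(\frac2{r_1^2}+\frac12\Bigr)dr_1\Bigr],\qquad \Delta=\frac1{16r_2^4}.
$$

The snake is therefore nondegenerate wherever this model is defined. Off the horizon $r_1=0$, it is a rolling surface of curvature

$$
K=-(r_1/r_2)^4.
$$

### C. Purcell Swimmer

Use the same links with a drag ratio of $2$, and set $\beta_\pm=r_1\pm r_2$. The body velocity minimizes the dissipation

$$
(b^x)^2+2(b^y)^2+\tfrac23a^2+\sum_\pm\Bigl(T_\pm^2+2N_\pm^2+\tfrac23(a+\dot\beta_\pm)^2\Bigr).
$$

Solving through second order in $r$ gives

$$
\begin{aligned}
a&=\bigl(-\tfrac{14}{27}-\tfrac5{81}r_1^2+\tfrac1{27}r_2^2\bigr)dr_1+\tfrac29r_1r_2\,dr_2,\\
b^x&=\tfrac8{27}r_2\,dr_1+\tfrac89r_1\,dr_2,\\
b^y&=\tfrac2{27}r_1r_2\,dr_1+\bigl(-\tfrac23+\tfrac{11}{27}r_1^2+\tfrac19r_2^2\bigr)dr_2.
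\end{aligned}
$$

Hence $f=\frac4{27}r_2$ and $h=\frac{20}{81}+\frac{68}{243}ir_1$ through first order, and

$$
\Delta(0)=\tfrac{20}{81}\cdot\tfrac{332}{2187}\cdot\tfrac4{27}>0.
$$

The straight shape lies on the horizon, and the rolling surface is negatively curved on both sides of the horizon near it. Since the model is analytic, it is regular on an open dense set of shapes, and $K$ is not constant on any open set.

Three conclusions follow for the Purcell swimmer. No frame removes the third order term on any open set of shapes. No regular open set carries an exact height function. On discs of radius $R\to0$ about the straight shape, the worst-case third order coefficient $\mathcal E$ of minimum perturbation coordinates exceeds that of another frame by a factor of order at least $1/R$.

## VII. Conclusion

For regular planar systems with two shape variables, constraint curvature plots treat a flat map as though it were the curved surface it depicts. The third order error is the strain of that map, and the zero contours are its straight lines. Working on the surface itself gives the least third order error over all frames and the exact extremal gaits. Under the negative curvature and convexity hypotheses of Theorem 4, it also gives the best steady gait in each homotopy class.

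For gaits that cross the horizon, the optimality theorem proved here is local, and we have not checked its test on the full-amplitude gait of the Purcell swimmer. Other natural next steps are to include a cost of motion, to treat spatial rotations, and to allow more shape variables, where different planes of oscillation have different pivots.
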